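# A Short Proof of the Convex Hull Theorem for Appointment Scheduling with No Consecutive No-shows

Claude

*Autonomous unpublished manuscript*

We consider distributionally robust scheduling of a fixed sequence of appointments on one server, where service durations lie in bounded intervals and no two consecutive appointments are both no-shows. Jiang, Shen, and Zhang (2017) describe the convex hull of the mixed-integer set behind this model by polynomially many inequalities. We give a short, self-contained proof of their theorem, making its convention for the dummy last appointment explicit. The proof scans the appointments once and alternates between show and no-show whenever a given fractional point permits. This yields a mixed-integer point at which every tight inequality stays tight. Neither duality nor total unimodularity is used. We then recover their linear programming reformulation, with one boundary constraint added, under the standard condition on unit costs and for a nonempty mean-support ambiguity set.

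*Key words:* appointment scheduling; no-show uncertainty; distributionally robust optimization; convex hulls; extreme points

## 1. Introduction

We consider a server that processes $n$ appointments in a given order, with uncertain attendance and service durations. The scheduler knows only supports and means, and chooses arrival times to minimize the worst-case expected cost of waiting, idleness, and overtime. Evaluating this distributionally robust (DR) objective leads to a mixed-integer set $F$, whose points combine an interval partition of the appointments, an attendance vector, and a duration vector.

Jiang et al. (2017) describe $\operatorname{conv}(F)$ when consecutive no-shows are excluded (their Theorem 1), and deduce that the DR model is a linear program (LP) of polynomial size (their Theorem 2). Their proof of the hull description has four stages: splitting an LP into two levels, solving the inner level through its dual, arguing by pivoting that the outer constraint matrix is totally unimodular (TU), and recovering the product relations among the variables by cases.

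In this paper, one greedy rule replaces these stages: *move from left to right through choices of positive weight, and switch between show and no-show whenever possible.* Two successive no-shows would reveal a violated inequality, and two successive shows occur only where the inequality concerned is slack. The rule therefore finds a point of $F$ on every nonempty face of the proposed polytope.

### 1.1. Literature Review

Mak et al. (2015) use interval partitions to reformulate DR scheduling without no-shows. Jiang et al. (2017) extend the representation to no-shows. The inequalities and both theorems below are theirs, and theirs is the only earlier proof of the hull description that we know. Jiang et al. (2019) treat no-shows in a Wasserstein model by dynamic programming and longest paths. That approach gives an LP in arc variables, and a further projection argument would be needed to obtain the description studied here.

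Our general tools are classical. Finding an integer point on each face is a textbook route to integrality (see Schrijver 1986). Recovering a continuous variable by dividing by its weight comes from disjunctive programming (Balas 1998). Joining local choices along shared coordinates is in the spirit of Margot's composition of polytopes (see Conforti and Pashkovich 2016). The geometric method of Zuckerberg (2016), extended by Bärmann and Schneider (2021), proves hull descriptions by constructing an entire convex combination, whereas we construct a single point. We invoke no theorem from these works beyond basic facts about polytopes and, in Section 4 only, LP duality.

### 1.2. Contributions of the Paper

The contributions are as follows.

1. We prove the hull theorem in the original variables, for every $n$ and all finite duration bounds, by the rule above. Remarks 1 and 2 reconcile our statement with the original conventions.
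2. We derive the LP reformulation from it without semi-infinite duality, assuming the standard cost condition and a nonempty ambiguity set.
3. We show that the matrix in the original argument is not TU for $n\ge3$. The new proof thus also closes a gap.

### 1.3. Structure of the Paper

Section 2 sets up the model. Section 3 states the hull theorem, Section 4 states the LP reformulation, and Section 5 concludes. All proofs are in the e-companion (EC) that follows the references. Section EC.1 alone is the complete proof of the hull theorem.

**Notation:** We write $[k,j]=\{k,\dots,j\}$ and $[m]=[1,m]$. Labels such as JSZ-(21) refer to the manuscript of Jiang et al. (2017). Our comments concern that version, which we have not compared with the typeset article.

## 2. Formulation of the DR Model

### 2.1. Costs, Supports, and Ambiguity Set

A schedule is a vector of time allowances in $X=\{x\in\mathbb R^n_+:\sum_i x_i=T\}$, where $T\ge0$. Appointment $i$ has duration $s_i$ and attendance indicator $q_i$, equal to 1 for a show. Let $w_i$ be its waiting time, $u_i$ the idle time after it, and $w_{n+1}$ the overtime. The cost is

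$$
Q(x,q,s)=\min_{w,u\ge0}\Big\{\sum_{i=1}^n(c^{\rm w}_{i+1}w_{i+1}+c^{\rm u}_iu_i):\ w_1=0,\ \ w_{i+1}-u_i=w_i+q_is_i-x_i\ \ \forall i\in[n]\Big\},\tag{1}
$$

where $c^{\rm w}_{n+1}$ is the unit overtime cost. We impose the standard *cost condition*: all unit costs are nonnegative, and $c^{\rm u}_{i+1}-c^{\rm u}_i\le c^{\rm w}_{i+1}$ for $i<n$. With $c^{\rm u}_{n+1}:=0$, this inequality also holds for $i=n$.

The ambiguity set $\mathcal F$ consists of the distributions of $(q,s)$ with means $(\nu,\mu)$ that are supported on

$$
\{q\in\{0,1\}^n:q_i+q_{i+1}\ge1\ \ \forall i<n\}\times\prod_{i=1}^n[s_i^{\rm L},s_i^{\rm U}],
$$

where $0\le s_i^{\rm L}\le s_i^{\rm U}<\infty$ and the last factor is a box of real intervals. The DR expectation model is

$$
\min_{x\in X}\ \sup_{\mathbb P\in\mathcal F}\ \mathbb E_{\mathbb P}[Q(x,q,s)].\tag{2}
$$

### 2.2. Interval Partitions and the Mixed-Integer Set

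Add a dummy appointment $n+1$. A *block* is a set $B=[k,j]$ with $1\le k\le j\le n+1$, and a *partition* is a partition of $[n+1]$ into blocks. For $i\le j$, put

$$
\pi_{ij}=-c^{\rm u}_j+\sum_{\ell=i+1}^jc^{\rm w}_\ell .
$$

The following representation is that of Mak et al. (2015) and Jiang et al. (2017). We reprove it in EC.2.1.

**Lemma 1.** *Under the cost condition, $Q(x,q,s)$ is the maximum over all partitions of $\sum_{i=1}^n\pi_{i,j(i)}(q_is_i-x_i)$, where $j(i)$ is the last index of the block containing $i$.*

To make this expression linear, let $F$ be the set of points $z=(t,q,s,p,o)$ such that

- $t=(t_B)$ is the incidence vector of a partition;
- $q\in\{0,1\}^{n+1}$ and $q_i+q_{i+1}\ge1$ for all $i\in[n]$;
- $s_i^{\rm L}\le s_i\le s_i^{\rm U}$ for all $i\in[n+1]$;
- $p_{iB}=q_it_B$ and $o_{iB}=s_ip_{iB}$ for all blocks $B$ and all $i\in B$.

Jiang et al. (2017) encode these products by McCormick inequalities, which are exact because $t$ and $q$ are binary. For $B=[k,j]$, they write $t_{kj},p_{ikj},o_{ikj}$. The dummy does not restrict the real appointments, since $q_{n+1}=1$ is always allowed.

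## 3. Valid Inequalities and the Convex Hull

Let $\mathcal E_i$ and $\mathcal S_i$ be the families of blocks that end at $i$ and start at $i$, respectively. Define the polyhedron $CF$ by

$$
\begin{align}
&\sum_{B\ni i}t_B=1 &&\forall i\in[n+1],\tag{3a}\\
&\sum_{B\ni i}p_{iB}=q_i &&\forall i\in[n+1],\tag{3b}\\
&0\le p_{iB}\le t_B &&\forall B,\ i\in B,\tag{3c}\\
&s_i^{\rm L}p_{iB}\le o_{iB}\le s_i^{\rm U}p_{iB} &&\forall B,\ i\in B,\tag{3d}\\
&s_i^{\rm L}(1-q_i)\le s_i-\sum_{B\ni i}o_{iB}\le s_i^{\rm U}(1-q_i) &&\forall i\in[n+1],\tag{3e}\\
&p_{iB}+p_{i+1,B}\ge t_B &&\forall B,\ \{i,i+1\}\subseteq B,\tag{3f}\\
&\sum_{B\in\mathcal E_i}p_{iB}+\sum_{B\in\mathcal S_{i+1}}p_{i+1,B}\ge\sum_{B\in\mathcal E_i}t_B &&\forall i\in[n].\tag{3g}
\end{align}
$$

In order, these are JSZ-(17b), (20a), (18a), (18c), (20b)–(20c), (20d), and (21). We have substituted (3b) into (3e) and listed $p\ge0$ explicitly.

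**Proposition 1.** *Every point of $F$ satisfies (3).*

The main result is that these constraints suffice. Both statements are proved in EC.1.

**Theorem 1 (Jiang et al. 2017).** *For every $n\ge1$ and all finite bounds $s_i^{\rm L}\le s_i^{\rm U}$, $i\in[n+1]$, we have $CF=\operatorname{conv}(F)$.*

**Remark 1.** Jiang et al. (2017) assume that each mean duration is interior to its range, so $s_i^{\rm L}<s_i^{\rm U}$ for $i\le n$. In that case $p\ge0$ is redundant. For $i\le n$, it follows from (3d). For $i=n+1$, it follows from the upper bounds in (3c), together with (3f) if $n\in B$ and (3g) if $B=\{n+1\}$. Listing $p\ge0$ lets us allow equal bounds as well.

**Remark 2.** We treat $q_{n+1}$ as a variable with $q_n+q_{n+1}\ge1$, as the proofs of Jiang et al. (2017) do. Their text also sets $q_{n+1}:=0$. Under that convention, (3f)–(3g) must be omitted for $i=n$, because they sum to $q_n+q_{n+1}\ge1$.

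Our proof covers this reading too. For any set of indices $i$, one may drop $q_i+q_{i+1}\ge1$ from $F$ and drop (3f)–(3g) from $CF$. The proof then simply skips the checks of those constraints. Dropping $i=n$ and passing to the face $q_{n+1}=0$ gives the hull with a zero dummy. Dropping every $i$ gives the hull for arbitrary no-shows.

## 4. LP Reformulation of the DR Expectation Model

Set $x_{n+1}=s^{\rm L}_{n+1}=s^{\rm U}_{n+1}=0$. We introduce multipliers $\alpha$ for (3a), $\zeta$ for (3b), $\sigma$ for the upper bounds in (3c), $\varphi^{\rm L},\varphi^{\rm U}$ for (3d), $\tau^{\rm L},\tau^{\rm U}$ for (3e), $\lambda$ for (3f), and $\phi$ for (3g). For $B=[k,j]$, we abbreviate $\lambda_{k-1,B}:=\phi_{k-1}$ and $\lambda_{jB}:=\phi_j$, where $\phi_0=\phi_{n+1}:=0$.

**Theorem 2 (Jiang et al. 2017).** *Suppose that the cost condition holds and $\mathcal F\ne\emptyset$. Then model (2) has the same optimal value and optimal schedules as the following LP with $\mathcal O(n^3)$ variables and constraints:*

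$$
\begin{align}
\min\ \ &\sum_{i=1}^n(\mu_i\rho_i+\nu_i\gamma_i)+\sum_{i=1}^{n+1}(\alpha_i+s_i^{\rm U}\tau_i^{\rm U}-s_i^{\rm L}\tau_i^{\rm L})\tag{4a}\\
\text{s.t.}\ \ &\sum_{i=k}^j(\alpha_i-\sigma_{iB}+\lambda_{iB})\ge-\sum_{i=k}^j\pi_{ij}x_i\quad\forall B=[k,j],\tag{4b}\\
&\zeta_i\le\gamma_i\quad\forall i\in[n],\qquad\zeta_{n+1}\le0,\tag{4c}\\
&\tau_i^{\rm L}-\tau_i^{\rm U}\le\rho_i\quad\forall i\in[n],\tag{4d}\\
&\sigma_{iB}+\zeta_i+s_i^{\rm L}(\varphi^{\rm L}_{iB}-\tau_i^{\rm L})-s_i^{\rm U}(\varphi^{\rm U}_{iB}-\tau_i^{\rm U})\ge\lambda_{i-1,B}+\lambda_{iB}\quad\forall B,\ i\in B,\tag{4e}\\
&\varphi^{\rm U}_{iB}-\varphi^{\rm L}_{iB}+\tau_i^{\rm L}-\tau_i^{\rm U}\ge\pi_{ij}\quad\forall B=[k,j],\ i\in B,\tag{4f}\\
&x\in X,\qquad\sigma,\varphi^{\rm L},\varphi^{\rm U},\tau^{\rm L},\tau^{\rm U},\lambda,\phi\ge0.\tag{4g}
\end{align}
$$

The proof is in EC.2.2. Constraints (4b)–(4f) are JSZ-(22b)–(22f) with the addition of $\zeta_{n+1}\le0$. This is the dual constraint of the variable $q_{n+1}$ discussed in Remark 2.

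## 5. Conclusions

In this paper, we proved the convex hull theorem for scheduling without consecutive no-shows by a single left-to-right scan, and derived the LP reformulation from it. The scan uses the fact that each attendance constraint involves two neighbors. We make no claim about the hull when runs of no-shows have a finite limit of two or more, and a similar rule for that case would be of interest.

## References

Balas E (1998) Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89:3–44.

Bärmann A, Schneider O (2021) Set characterizations and convex extensions for geometric convex-hull proofs. arXiv:2101.09267.

Conforti M, Pashkovich K (2016) The projected faces property and polyhedral relations. *Mathematical Programming* 156:331–342.

Jiang R, Ryu M, Xu G (2019) Data-driven distributionally robust appointment scheduling over Wasserstein balls. arXiv:1907.03219.

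Jiang R, Shen S, Zhang Y (2017) Integer programming approaches for appointment scheduling with random no-shows and service durations. *Operations Research* 65(6):1638–1656.

Mak HY, Rong Y, Zhang J (2015) Appointment scheduling with limited distributional information. *Management Science* 61(2):316–334.

Schrijver A (1986) *Theory of Linear and Integer Programming* (Wiley).

Zuckerberg M (2016) Geometric proofs for convex hull defining formulations. *Operations Research Letters* 44(5):625–629.

---

# E-Companion: Proofs

## EC.1. Proofs for the Convex Hull

We first write (3f) and (3g) as one family. A *link at $i\in[n]$* is a pair $(\mathcal L,\mathcal R)$ equal either to $(\{B\},\{B\})$ with $i,i+1\in B$, or to $(\mathcal E_i,\mathcal S_{i+1})$. Each block containing $i$ belongs to $\mathcal L$ for exactly one link at $i$.

Write $t(\mathcal L)=\sum_{B\in\mathcal L}t_B$ and $p_i(\mathcal L)=\sum_{B\in\mathcal L}p_{iB}$. Equations (3a) imply $t(\mathcal L)=t(\mathcal R)$ for every link: this is trivial for the first kind, and follows for the second by subtracting the equations for $i$ and $i+1$. Constraints (3f)–(3g) say that every link satisfies

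$$
\Delta(z):=p_i(\mathcal L)+p_{i+1}(\mathcal R)-t(\mathcal L)\ \ge\ 0.
$$

### EC.1.1. Proof of Proposition 1

Let $z\in F$. Constraints (3a)–(3c) are immediate. Since $\sum_{B\ni i}o_{iB}=q_is_i$, constraints (3d) and (3e) are the bounds $s_i^{\rm L}\le s_i\le s_i^{\rm U}$ multiplied by $p_{iB}$ and by $1-q_i$, respectively. Finally,

$$
\Delta(z)=t(\mathcal L)\,(q_i+q_{i+1}-1)\ge0.\qquad\square\tag{EC.1}
$$

### EC.1.2. Proof of Theorem 1

**Proposition EC.1.** *For each $z\in CF$, there is a point $\hat z\in F$ such that every inequality of (3) that is tight at $z$ is tight at $\hat z$.*

*Proof.* For $i\in B$, call the pair $(B,1)$ *available at $i$* if $p_{iB}>0$, and call $(B,0)$ *available at $i$* if $p_{iB}<t_B$. By (3c), at least one of the two is available exactly when $t_B>0$.

**Step 1: Blocks and attendance.** By (3a), we can choose a pair $(B_1,\hat q_1)$ available at 1. Given $(B_i,\hat q_i)$ available at $i\le n$, let $(\mathcal L,\mathcal R)$ be the link at $i$ with $B_i\in\mathcal L$. Since $t(\mathcal R)=t(\mathcal L)>0$, some pair with its block in $\mathcal R$ is available at $i+1$. Choose such a pair as $(B_{i+1},\hat q_{i+1})$, **with $\hat q_{i+1}\ne\hat q_i$ if possible**. If this is not possible, there are two cases.

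- If $\hat q_i=\hat q_{i+1}=0$, then $p_i(\mathcal L)<t(\mathcal L)$ and $p_{i+1}(\mathcal R)=0$. So $\Delta(z)<0$, a contradiction.
- If $\hat q_i=\hat q_{i+1}=1$, then $p_i(\mathcal L)>0$ and $p_{i+1}(\mathcal R)=t(\mathcal R)=t(\mathcal L)$. So $\Delta(z)>0$.

Hence, for the link used at $i$,

$$
\hat q_i+\hat q_{i+1}\ge1,\quad\text{with equality if }\Delta(z)=0.\tag{EC.2}
$$

We have $B_{i+1}=B_i$ unless $B_i$ ends at $i$, in which case $B_{i+1}$ starts at $i+1$. The chosen blocks therefore form a partition. Let $\hat t$ be its incidence vector.

**Step 2: Durations.** Set

$$
\hat s_i=\frac{o_{iB_i}}{p_{iB_i}}\quad\text{if }\hat q_i=1,\qquad\qquad
\hat s_i=\frac{s_i-\sum_{B\ni i}o_{iB}}{1-q_i}\quad\text{if }\hat q_i=0.
$$

The denominators are positive by availability, because $1-q_i=\sum_{B\ni i}(t_B-p_{iB})$. By (3d) and (3e), $s_i^{\rm L}\le\hat s_i\le s_i^{\rm U}$. With $\hat p_{iB}=\hat q_i\hat t_B$ and $\hat o_{iB}=\hat s_i\hat p_{iB}$, we obtain a point $\hat z\in F$.

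**Step 3: Tightness.** We check that an inequality that is strict at $\hat z$ is also strict at $z$.

- *Constraints (3c).* If $\hat p_{iB}>0$ or $\hat p_{iB}<\hat t_B$, then the pair chosen at $i$ is $(B,1)$ or $(B,0)$, respectively. Its availability is the same strict inequality at $z$.
- *Constraints (3d)–(3e).* At $\hat z$, each of these is a bound on $\hat s_i$ multiplied by $\hat p_{iB}$ or $1-\hat q_i$. If it is strict, that factor is 1. By Step 2, the bound is then the same inequality at $z$, divided by a positive number.
- *Constraints (3f)–(3g).* If $\Delta(\hat z)>0$ for a link at $i$, then (EC.1) gives $B_i\in\mathcal L$ and $\hat q_i+\hat q_{i+1}=2$. By (EC.2), $\Delta(z)>0$. $\square$

*Proof of Theorem 1.* ($CF\supseteq\operatorname{conv}(F)$) This follows from Proposition 1.

($CF\subseteq\operatorname{conv}(F)$) Constraints (3a)–(3e) bound all variables, so $CF$ is the convex hull of its extreme points. An extreme point $z$ is the only point of $CF$ at which all the inequalities tight at $z$ are tight. Propositions 1 and EC.1 thus give $z=\hat z\in F$. $\square$

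## EC.2. Proofs for the LP Reformulation

### EC.2.1. Proof of Lemma 1

Fix a partition and put $y_i=\pi_{i,j(i)}$, so that $y_{n+1}=0$. Summing the cost condition along a block gives $y_i\ge-c_i^{\rm u}$. For $i\in[n]$, let

$$
a_i=y_i+c_i^{\rm u},\qquad b_i=c^{\rm w}_{i+1}+y_{i+1}-y_i.
$$

If $i$ ends a block, then $a_i=0$ and $b_i\ge c^{\rm w}_{i+1}-c^{\rm u}_{i+1}+c_i^{\rm u}\ge0$. Otherwise, $b_i=0$ and $a_i\ge0$. For any $(w,u)$ feasible in (1), substituting $q_is_i-x_i=w_{i+1}-w_i-u_i$ gives

$$
\sum_{i=1}^n(c^{\rm w}_{i+1}w_{i+1}+c_i^{\rm u}u_i)-\sum_{i=1}^ny_i(q_is_i-x_i)=\sum_{i=1}^n(a_iu_i+b_iw_{i+1})\ge0.
$$

Now take the feasible solution with $w_{i+1}=\max\{0,w_i+q_is_i-x_i\}$, for which $u_iw_{i+1}=0$. Take the partition that ends a block at $i\in[n]$ exactly when $w_{i+1}=0$. Every term on the right then vanishes, so the minimum in (1) equals the stated maximum. $\square$

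### EC.2.2. Proof of Theorem 2

Fix $x\in X$ and define the linear function

$$
g(z)=\sum_{B=[k,j]}\ \sum_{i\in B}\pi_{ij}(o_{iB}-x_it_B).
$$

By Lemma 1, $Q(x,q,s)$ is the maximum of $g$ over the points of $F$ that have the given $q_i,s_i$ for $i\in[n]$. We claim that

$$
\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[Q(x,q,s)]=\max\{g(z):z\in CF,\ \ s_i=\mu_i,\ q_i=\nu_i\ \ \forall i\in[n]\}.\tag{EC.3}
$$

Given $\mathbb P\in\mathcal F$, assign to each outcome the first maximizing partition in a fixed order, and set $q_{n+1}=1$. This defines a random point $Z\in F$ with $g(Z)=Q$. Its mean is feasible on the right of (EC.3) and has value $\mathbb E_{\mathbb P}[Q]$.

Conversely, by Theorem 1, each feasible $z$ on the right is the mean of a finitely supported random point $Z\in F$. The attendance and durations of its first $n$ appointments have a distribution in $\mathcal F$, and $Q\ge g(Z)$. This proves (EC.3).

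The LP in (EC.3) is bounded, and it is feasible because $\mathcal F\ne\emptyset$. All its variables are nonnegative on $CF$, and (3d)–(3e) force $s_{n+1}=0$, which we substitute. Write (3e) as

$$
s_i-\sum_{B\ni i}(o_{iB}-s_i^{\rm L}p_{iB})\ge s_i^{\rm L},\qquad s_i-\sum_{B\ni i}(o_{iB}-s_i^{\rm U}p_{iB})\le s_i^{\rm U}.
$$

Dualize with the multipliers of Section 4, using $\rho_i$ and $\gamma_i$ for the equations $s_i=\mu_i$ and $q_i=\nu_i$. The objective is (4a), and the columns of $t,q,s,p,o$ give (4b)–(4f), respectively. By strong LP duality, the value of (4) with $x$ fixed equals (EC.3). Minimizing over $x\in X$ completes the proof. $\square$

## EC.3. The Constraint Matrix Is Not Totally Unimodular

This section is not used in the proofs above. The proof of Proposition EC.5 in Jiang et al. (2017) asserts that the matrix in $(t,p)$ formed by (3a), the upper bounds in (3c), and (3f)–(3g) is TU.

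Let $n\ge3$, and move all variables to the left-hand side. Take the following five rows in order: (3g) for $i=1$; (3f) for $i=2$ and $B=[2,3]$; (3g) for $i=3$; (3a) for $i=2$; and (3g) for $i=2$. On the columns $p_{2,[2,2]}$, $p_{2,[2,3]}$, $p_{3,[2,3]}$, $t_{[1,3]}$, $t_{[1,2]}$, they form the submatrix

$$
\begin{pmatrix}
1&1&0&0&0\\
0&1&1&0&0\\
0&0&1&-1&0\\
0&0&0&1&1\\
1&0&0&0&-1
\end{pmatrix},
$$

whose determinant is $-2$. The original argument adds rows to one another until a TU matrix appears, which does not imply that the starting matrix is TU. Its conclusion, that the extreme points have integral $t$ and $p$, is nevertheless true by Theorem 1.
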